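# Second-order Epi-derivatives and Almost Fast Tracks on the $\mathcal{VU}$-strata of a Prox-bounded Function

Claude

*Autonomous unpublished manuscript*

Let $f$ be a lower semicontinuous, prox-bounded function on $\mathbb R^n$, and let $\Sigma_k$ be the set of points where the $\mathcal U$-space of its proximal subdifferential has dimension $k\ge1$. We show that almost every point of $\Sigma_k$, for $k$-dimensional Hausdorff measure, lies on a $C^2$ trajectory that acts as a fast track on parameter sets of density one. At such a point, $f$ is twice epi-differentiable for every relative interior proximal subgradient. On $\mathcal U$ the epi-derivative is a quadratic form, affine in the subgradient, and under prox-regularity this form is a $\mathcal U$-Hessian. For large prox-parameters, the proximal mapping sends a set of density one into the trajectory. We also remove the regularity assumptions from the theorem of Mifflin and Sagastizábal relating $\mathcal U$-Hessians to epi-derivatives, and prove its converse for prox-regular functions.

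*Keywords:* $\mathcal U$-Lagrangian, second-order epi-derivative, proximal point, Alexandrov's theorem

*Mathematics Subject Classification:* Primary: 49J52, 26B25; Secondary: 90C31, 28A75

## 1. Introduction and motivation

In 1939 A. D. Alexandrov [2] proved that a finite convex function on $\mathbb R^n$ has a second-order expansion outside a set of Lebesgue measure zero. For minimization this is of limited use, because minimizers often lie on kinks, and every kink belongs to the discarded set. This raises a question:

> *How much second-order smoothness does a function retain along its own kinks, when nothing is assumed about their shape?*

A suitable language is that of $\mathcal{VU}$-decomposition. The space $\mathcal V$ is parallel to the subdifferential at a point $\bar x$, and $\mathcal U=\mathcal V^\perp$. Minimization over $\mathcal V$ produces the $\mathcal U$-Lagrangian [11] or, without convexity, the quadratic sub-Lagrangian [10]. For prox-regular functions with suitable quadratic minorants, and for relative interior subgradients, Mifflin and Sagastizábal [16] proved two results:

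- If the sub-Lagrangian has a Hessian, called a $\mathcal U$-Hessian, then it gives the second-order epi-derivative on $\mathcal U$ [16, Theorem 3.2].
- If one trajectory consists of $\mathcal V$-space minimizers for all these subgradients, and $0$ is among them, then the proximal points near $\bar x$ lie on that trajectory [16, Theorem 3.5].

Both results assume that the object of interest exists. Later work obtains existence from structure. For prox-regular functions that are $C^2$-partly smooth [12], the proximal mapping, the epi-derivative and the $\mathcal U$-Hessian are described in [5], [8] and [13], respectively. Partial smoothness is generic for semi-algebraic problems [4], [6], and definable prox-regular functions are twice epi-differentiable [17, Proposition 3.3].

In the absence of structure there are measure-theoretic results. Convex functions have generalized second derivatives almost everywhere on the graph of the subdifferential [19]. Singular sets are covered, up to null sets, by $C^2$ manifolds [1], [14], whose curvature agrees with that given by the nearest point projection for almost every normal [21].

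Here we assume only that $f$ is lower semicontinuous (lsc) and prox-bounded, and we define $\mathcal U$ by means of proximal subgradients. We remove one set of $k$-dimensional measure zero from the stratum where $\dim\mathcal U=k\ge1$. At each remaining point we construct $C^2$ maps $\nu:\mathcal U\to\mathcal V$ and $\ell:\mathcal U\to\mathbb R$ such that, for **every** relative interior proximal subgradient $\bar g$, the second-order epi-derivative exists and

$$\mathrm d^2f(\bar x|\bar g)(w)=\big\langle w,\nabla^2\big(\ell-\langle\bar g_{\mathcal V},\nu\rangle\big)(0)\,w\big\rangle\qquad\text{for } w\in\mathcal U .$$

For prox-regular functions this matrix is a $\mathcal U$-Hessian. Thus the first hypothesis above holds automatically almost everywhere on each such stratum. The second can fail on a set of positive measure, but its conclusion survives in density form: for large $\mu$, the proximal points of a set of density one at $\bar x+\bar g/\mu$ lie exactly on the trajectory defined by $\nu$. These results do not decide whether a prescribed point is exceptional. Theorem 3.1, which contains [16, Theorem 3.2], needs no exceptional set.

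Section 2 collects definitions and the results we quote. Subsection 3.1 proves the pointwise theorem, and Subsection 3.2 constructs the trajectories. Subsections 3.3 and 3.4 derive the consequences for $\mathcal U$-Hessians and proximal points. Subsection 3.5 shows that the restrictions in our statements are needed.

## 2. Definitions and known results

Our terminology follows [20]. Throughout, $f:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ is proper, lsc and *prox-bounded*, that is, $f\ge-c(1+|\cdot|^2)$ for some $c$.

### 2.1. Subgradients and epi-derivatives

For $x\in\operatorname{dom}f$ and $\rho\ge0$, let $\partial_\rho f(x)$ be the convex set of vectors $g$ such that

$$f(x')\ge f(x)+\langle g,x'-x\rangle-\frac\rho2|x'-x|^2\quad\text{for all }x'\in\mathbb R^n.\tag{1}$$

These sets increase with $\rho$. By prox-boundedness, their union is the *proximal subdifferential* $\partial_Pf(x)$, which is therefore convex. The limiting subdifferential is denoted by $\partial f(x)$.

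- The function $f$ is *prox-regular* at $\bar x$ for $\bar g\in\partial f(\bar x)$ if, for some $\rho$, the inequality in (1) holds for all $x,x'$ near $\bar x$ and all $g\in\partial f(x)$ near $\bar g$, provided $f(x)$ is near $f(\bar x)$.
- The *second subderivative* $\mathrm d^2f(\bar x|\bar g)(w)$ is the lower limit, as $\tau\searrow0$ and $w'\to w$, of
$$\Delta_\tau f(w'):=\frac{f(\bar x+\tau w')-f(\bar x)-\tau\langle\bar g,w'\rangle}{\frac12\tau^2}.$$
- The function is *twice epi-differentiable* at $\bar x$ for $\bar g$ if, for every $w$ and every $\tau_i\searrow0$, there are $w_i\to w$ with $\limsup_i\Delta_{\tau_i}f(w_i)\le\mathrm d^2f(\bar x|\bar g)(w)$. We call $w_i$ a recovery sequence.
- A function *has the Hessian* $H$ at a point if it has a second-order Taylor expansion there with symmetric matrix $H$. This is the property of Hessians used in [16].

### 2.2. $\mathcal{VU}$-space decomposition and strata

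When $g\in\partial_Pf(\bar x)$, we set

$$\mathcal V:=\operatorname{lin}(\partial_Pf(\bar x)-g),\qquad\mathcal U:=\mathcal V^\perp,\tag{2}$$

and write $x=x_{\mathcal U}\oplus x_{\mathcal V}$. The *stratum* $\Sigma_k$ consists of the points $\bar x$ with $\partial_Pf(\bar x)\ne\emptyset$ and $\dim\mathcal U=k$. We take $1\le k\le n$, so $\mathcal V=\{0\}$ is allowed.

In [16], $\mathcal V$ is defined from $\partial f(\bar x)$. Under the assumptions of [16, Theorem 3.2], this set is convex and its elements near $\bar g\in\operatorname{ri}\partial f(\bar x)$ are proximal subgradients. The two decompositions then coincide, and $\bar g\in\operatorname{ri}\partial_Pf(\bar x)$.

**Lemma 2.1.** *If $\bar g\in\operatorname{ri}\partial_Pf(\bar x)$, then there are $\sigma,\eta>0$ such that*

$$\bar g+\big(B(0,\eta)\cap\mathcal V\big)\subset\partial_\sigma f(\bar x).\tag{3}$$

**Proof.** The vector $\bar g$ lies in the relative interior of a simplex of dimension $\dim\mathcal V$ with vertices in $\partial_Pf(\bar x)$. For large $\sigma$, the convex set $\partial_\sigma f(\bar x)$ contains all the vertices. $\square$

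### 2.3. Sub-Lagrangians and proximal points

For $\bar g\in\partial_\rho f(\bar x)$ and $R>\rho$, the *quadratic sub-Lagrangian* of [10] is

$$\Phi_R(u;\bar g_{\mathcal V}):=\inf_{v\in\mathcal V}\Big\{f(\bar x+u\oplus v)-\langle\bar g_{\mathcal V},v\rangle+\frac R2|v|^2\Big\},\qquad u\in\mathcal U.\tag{4}$$

By (1) the minimand is lsc and coercive. Hence the set $W_R(u;\bar g_{\mathcal V})$ of minimizers is nonempty whenever the infimum is finite. Also, $\Phi_R(0;\bar g_{\mathcal V})=f(\bar x)$, and $\bar g_{\mathcal U}$ is a proximal subgradient of $\Phi_R$ at $0$. For convex $f$, the choice $R=0$ gives the $\mathcal U$-Lagrangian $L_{\mathcal U}$ of [11].

The possibly set-valued *proximal mapping* is

$$p_\mu(z):=\operatorname*{argmin}_x\Big\{f(x)+\frac\mu2|x-z|^2\Big\}.$$

**Lemma 2.2** ([20, Proposition 13.37]). *If $f$ is prox-regular at $\bar x$ for $0$, then for all large $\mu$ the mapping $p_\mu$ is single valued and Lipschitz continuous near $\bar x$, with $p_\mu(\bar x)=\bar x$.*

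To *normalize* means to replace $f$ by $f(\bar x+\cdot)-f(\bar x)-\langle\bar g,\cdot\rangle$, so that $\bar x=\bar g=0$ and $f(0)=0$. This preserves $\mathcal U$, $\mathcal V$, $W_R$, prox-regularity and the quotients $\Delta_\tau f$. It changes $\Phi_R$ by an affine function and translates the graph of $p_\mu$.

### 2.4. Tools from measure theory

We write $\mathcal H^k$ for $k$-dimensional Hausdorff measure. A measurable set $D\subset\mathbb R^k$ has *density one* at $s$ if the proportion of $B(s,r)$ that it occupies tends to $1$ as $r\searrow0$. We use three standard facts:

- A measurable set has density one at almost all of its points.
- If $D$ has density one at $s$, then $\operatorname{dist}(s',D)=o(|s'-s|)$.
- Density one is preserved by $C^1$ diffeomorphisms and by products with $\mathbb R^m$.

The next result is due to Alberti, Imomkulov, and Evans and Gangbo; see [3, Corollary 1.5] and the references there.

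**Lemma 2.3.** *For every convex $L:\mathbb R^k\to\mathbb R$ and $\varepsilon>0$, some function in $C^2(\mathbb R^k)$ agrees with $L$ outside a set of Lebesgue measure less than $\varepsilon$.*

## 3. Main results

### 3.1. A function and its sub-Lagrangian have the same epi-derivatives

We begin with what can be said at an arbitrary point.

**Theorem 3.1.** *Suppose that $\bar g\in\operatorname{ri}\partial_Pf(\bar x)$, that $\bar g\in\partial_\rho f(\bar x)$, and that $R>\rho$. Write $\Phi_R=\Phi_R(\cdot;\bar g_{\mathcal V})$.*

(i) *The value $\mathrm d^2f(\bar x|\bar g)(w)$ equals $\mathrm d^2\Phi_R(0|\bar g_{\mathcal U})(w)$ for $w\in\mathcal U$, and $+\infty$ otherwise. Moreover, $f$ is twice epi-differentiable at $\bar x$ for $\bar g$ if and only if $\Phi_R$ is so at $0$ for $\bar g_{\mathcal U}$.*

(ii) *If $\Phi_R$ has the Hessian $H$ at $0$, then $f$ is twice epi-differentiable at $\bar x$ for $\bar g$, with $\mathrm d^2f(\bar x|\bar g)(w)=\langle w,Hw\rangle$ on $\mathcal U$. The converse holds when $f$ is prox-regular at $\bar x$ for $\bar g$.*

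**Proof.** Normalize. From (4), and from (1) and (3),

$$\Delta_\tau\Phi_R(u)=\min_{v\in\mathcal V}\big\{\Delta_\tau f(u\oplus v)+R|v|^2\big\},\tag{5}$$

$$\Delta_\tau f(u\oplus v)\ge-\rho|u\oplus v|^2,\qquad\Delta_\tau f(u\oplus v)\ge\frac{2\eta}\tau|v|-\sigma|u\oplus v|^2.\tag{6}$$

The last inequality shows that $\Delta_\tau f(w')\to+\infty$ when $\tau\searrow0$ and $w'\to w\notin\mathcal U$.

Now fix $u\in\mathcal U$ and $\tau_i\searrow0$. If $u_i\oplus v_i\to u\oplus0$, then (5) gives
$$\Delta_{\tau_i}\Phi_R(u_i)\le\Delta_{\tau_i}f(u_i\oplus v_i)+o(1).$$
Conversely, suppose $u_i\to u$ with $\Delta_{\tau_i}\Phi_R(u_i)$ bounded above, and let $v_i$ attain the minimum in (5). Since $R>\rho$, the first inequality in (6) shows that $v_i$ is bounded. The second then gives $v_i\to0$. In addition,
$$\Delta_{\tau_i}f(u_i\oplus v_i)\le\Delta_{\tau_i}\Phi_R(u_i).$$
These two comparisons show that the second subderivatives agree at $u$. They also turn a recovery sequence for either function into one for the other; if the common value is $+\infty$, any sequence will do. This proves (i), and the direct assertion of (ii) follows.

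For the converse, (i) shows that for each $\mu>\rho$ the quotients $\Delta_\tau\Phi_\mu$ epi-converge to $\langle\cdot,H\cdot\rangle$. Consequently, we can associate with each $u$ a point $u'=u+o(|u|)$ so that

$$\Phi_\mu(u)\ge\tfrac12\langle u,Hu\rangle-o(|u|^2),\qquad\Phi_\mu(u')\le\tfrac12\langle u,Hu\rangle+o(|u|^2).\tag{7}$$

Indeed, if either assertion failed along $u_i\to0$, we would contradict epi-convergence by taking $\tau_i=|u_i|$ and a convergent subsequence of $u_i/\tau_i$. The first inequality, with $\mu=R$, is the required lower estimate.

For the upper estimate, fix $\mu\ge R$ such that Lemma 2.2 applies and $\mu-2\rho>4(\|H\|+2\rho)$. For small $\zeta\in\mathcal U$ let $P(\zeta):=p_\mu(\zeta)_{\mathcal U}$. The map $P$ is continuous, and $P(\zeta)$ minimizes $\Phi_\mu+\frac\mu2|\cdot-\zeta|^2$ over $\mathcal U$. Comparing with the point $\zeta'$ from (7), and using $\Phi_\mu\ge-\frac\rho2|\cdot|^2$, we get

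$$\mu|P(\zeta)-\zeta|^2-\rho|P(\zeta)|^2\le(\|H\|+o(1))|\zeta|^2 .$$

Since $|P(\zeta)|^2\le2|P(\zeta)-\zeta|^2+2|\zeta|^2$, our choice of $\mu$ yields $|P(\zeta)-\zeta|\le|\zeta|/2$ for small $\zeta$.

For small $u$, the map $\zeta\mapsto u+\zeta-P(\zeta)$ therefore sends the closed ball of radius $2|u|$ in $\mathcal U$ into itself. Brouwer's theorem gives $\zeta$ with $|\zeta|\le2|u|$ and $P(\zeta)=u$. Hence

$$\Phi_R(u)\le\Phi_\mu(u)\le\Phi_\mu(u')+\frac\mu2\big(|u'-\zeta|^2-|u-\zeta|^2\big)\le\tfrac12\langle u,Hu\rangle+o(|u|^2).\qquad\square$$

The direct assertion of (ii) is [16, Theorem 3.2] without subdifferential regularity or prox-regularity. The comparisons in (i) refine the proof given there. The converse is in the spirit of the results on Moreau envelopes in [11, Section 5] and [18]. For prox-regular functions, the blow-up outside $\mathcal U$ is contained in [7, Lemma 18].

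### 3.2. Almost every point has an almost fast track

A fast track [15] is a $C^2$ trajectory of $\mathcal V$-space minimizers, common to the relative interior subgradients, along which the function is $C^2$. We require a property of this kind only on parameter sets of density one.

**Definition 3.2.** Let $\bar x\in\Sigma_k$. Consider $C^2$ maps $\nu:\mathcal U\to\mathcal V$ and $\ell:\mathcal U\to\mathbb R$, defined near $0$, with $\nu(0)=0$ and $\nabla\nu(0)=0$. For $y\in\mathcal V$ put

$$\chi(u):=\bar x+u\oplus\nu(u),\qquad\gamma(u,y):=\big(\nabla\ell(u)-\nabla\nu(u)^\top y\big)\oplus y.\tag{8}$$

The pair $(\nu,\ell)$ is an *almost fast track* at $\bar x$ if, for each $\bar g\in\operatorname{ri}\partial_Pf(\bar x)$, there are $\sigma,\eta>0$ and a measurable set $D\subset\mathcal U$, containing $0$ and of density one at $0$, such that

$$f(\chi(u))=\ell(u)\quad\text{and}\quad\gamma(u,y)\in\partial_\sigma f(\chi(u))\qquad\text{for }u\in D,\ |y-\bar g_{\mathcal V}|\le\eta.\tag{9}$$

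The pair $(\nu,\ell)$ is the same for all $\bar g$, whereas $\sigma$, $\eta$ and $D$ may depend on $\bar g$. Taking $u=0$ gives $\ell(0)=f(\bar x)$ and $\nabla\ell(0)=\bar g_{\mathcal U}$. We set

$$H(\bar g):=\nabla^2\big(\ell-\langle\bar g_{\mathcal V},\nu\rangle\big)(0).\tag{10}$$

After normalization, $\nu$ and $H(\bar g)$ are unchanged, and $\ell$ becomes $\ell(u)-f(\bar x)-\langle\bar g,u\oplus\nu(u)\rangle$.

The following existence theorem is the central result of the paper.

**Theorem 3.3.** *Let $f$ be proper, lsc and prox-bounded, and let $1\le k\le n$. Then $f$ has an almost fast track at $\mathcal H^k$-almost every point of $\Sigma_k$.*

**Proof.** Let $m=n-k$, with $\mathbb R^0=\{0\}$.

*Step 1: countably many Lipschitz graphs.* An *index* $\alpha=(J,Y,\sigma,N)$ consists of:

- a choice $J$ of $k$ coordinates, giving a splitting $x=(s,t)\in\mathbb R^k\times\mathbb R^m$;
- an $m$-simplex $Y\subset\mathbb R^m$ with rational vertices $y_0,\dots,y_m$;
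- positive integers $\sigma$ and $N$.

Put $h=f+\frac\sigma2|\cdot|^2$, so that $g\in\partial_\sigma f(x)$ exactly when $g+\sigma x\in\partial_0h(x)$. Let $E_\alpha$ be the set of points $x$ such that, for each $i$, there is $a_i\in\mathbb R^k$ with $|a_i|\le N$ and $(a_i,y_i)\in\partial_0h(x)$. We discard the indices with $E_\alpha=\emptyset$. Convexity of $\partial_0h(x)$ gives:

$$\text{for }x\in E_\alpha\text{ and }y\in Y\text{ there is }g\in\partial_\sigma f(x)\text{ with }(g+\sigma x)_t=y.\tag{11}$$

With $h^*$ denoting the conjugate of $h$, define

$$L_i(s):=\max_{|a|\le N}\{\langle a,s\rangle-h^*(a,y_i)\},\qquad i=0,\dots,m.$$

The function $h^*(\cdot,y_i)$ is lsc, bounded below on the ball, and finite at some point of it because $E_\alpha\neq\emptyset$. So the maximum is attained, and $L_i$ is finite, convex and Lipschitz continuous. Fenchel's inequality gives

$$L_i(s)\le h(s,t)-\langle y_i,t\rangle\quad\text{for all }(s,t),\tag{12}$$

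with equality for all $i$ exactly when $(s,t)\in E_\alpha$.

Since the $y_i$ are affinely independent, the equations

$$L_i(s)=\lambda(s)-\langle y_i,\xi(s)\rangle,\qquad i=0,\dots,m,$$

determine maps $\lambda:\mathbb R^k\to\mathbb R$ and $\xi:\mathbb R^k\to\mathbb R^m$ whose components are linear combinations of the $L_i$. Equality holds in (12) for all $i$ if and only if $t=\xi(s)$ and $h(s,t)=\lambda(s)$. Moreover, (12) gives $h(s,\xi(s))\ge\lambda(s)$ for every $s$. Thus $E_\alpha$ is the graph of the Lipschitz map $\xi$ over the closed set

$$S_\alpha:=\{s:\ h(s,\xi(s))\le\lambda(s)\},$$

and $f(s,\xi(s))=\lambda(s)-\frac\sigma2|(s,\xi(s))|^2$ on $S_\alpha$.

*Step 2: the exceptional set.* Call a *chart* a triple $c=(J,\tilde\xi,\tilde\ell)$ with $\tilde\xi\in C^2(\mathbb R^k;\mathbb R^m)$ and $\tilde\ell\in C^2(\mathbb R^k)$. It *covers* $x=(s,t)$ if $t=\tilde\xi(s)$ and $f(x)=\tilde\ell(s)$.

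Apply Lemma 2.3 to $L_0,\dots,L_m$ along a sequence $\varepsilon\searrow0$. A Lipschitz graph over a Lebesgue null set is $\mathcal H^k$-null. Hence countably many charts, with the same $J$ as $\alpha$, cover all of $E_\alpha$ except an $\mathcal H^k$-null set $Z_\alpha$. Let $\mathcal C$ be the countable family of the charts obtained from all indices.

For **every** $c\in\mathcal C$ and **every** index $\alpha$ with the same $J$, consider the closed set

$$A_{c,\alpha}:=\{s\in S_\alpha:\ c\text{ covers }(s,\xi(s))\},$$

where $\xi$ belongs to $\alpha$. Let $A^\circ_{c,\alpha}$ be the set of its points of density one. Define $Z$ as the union of all the sets $Z_\alpha$ and all the graphs of $\tilde\xi$ over $A_{c,\alpha}\setminus A^\circ_{c,\alpha}$. This is a countable union of null sets, so $\mathcal H^k(Z)=0$.

We claim that, for $s\in A^\circ_{c,\alpha}$, every $g=(g_s,g_t)\in\partial_Pf(s,\tilde\xi(s))$ satisfies

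$$g_s+\nabla\tilde\xi(s)^\top g_t=\nabla\tilde\ell(s).\tag{13}$$

Indeed, for $s'\in A_{c,\alpha}$ near $s$, inequality (1) gives

$$\tilde\ell(s')-\tilde\ell(s)\ge\langle g_s,s'-s\rangle+\langle g_t,\tilde\xi(s')-\tilde\xi(s)\rangle-O(|s'-s|^2).$$

By density, for any $w\in\mathbb R^k$ we can choose $s'=s+\tau w+o(\tau)$. Dividing by $\tau$ and letting $\tau\searrow0$, for both $w$ and $-w$, proves (13).

*Step 3: one chart serves all subgradients.* Let $\bar x\in\Sigma_k\setminus Z$. Choose $J$ so that the projection $(s,t)\mapsto t$ maps $\mathcal V$ isomorphically onto $\mathbb R^m$, and write $\bar x=(\bar s,\bar t)$.

Given $\bar g\in\operatorname{ri}\partial_Pf(\bar x)$, Lemma 2.1 provides an integer $\sigma$ and a bounded subset of $\partial_0h(\bar x)$ whose projection is a neighborhood of $(\bar g+\sigma\bar x)_t$. Hence there is an index $\alpha(\bar g)=(J,Y,\sigma,N)$ with

$$\bar x\in E_{\alpha(\bar g)}\quad\text{and}\quad(\bar g+\sigma\bar x)_t\in\operatorname{int}Y.\tag{14}$$

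Applying this to one subgradient, and using $\bar x\notin Z$, we find a chart $c=(J,\tilde\xi,\tilde\ell)\in\mathcal C$ covering $\bar x$. We now fix $c$. For every $\bar g\in\operatorname{ri}\partial_Pf(\bar x)$ we have $\bar s\in A_{c,\alpha(\bar g)}$, and therefore $\bar s\in A^\circ_{c,\alpha(\bar g)}$.

Let $\mathcal M$ be the graph of $\tilde\xi$. By (13), $\mathcal V$ is contained in the normal space of $\mathcal M$ at $\bar x$. Both spaces have dimension $m$, so $\mathcal U$ is the tangent space. Near $\bar x$, we can thus parameterize $\mathcal M$ by $\chi(u)=\bar x+u\oplus\nu(u)$, with $\nu$ of class $C^2$, $\nu(0)=0$ and $\nabla\nu(0)=0$.

The $s$-component $s(u)$ of $\chi(u)$ is a local $C^2$ diffeomorphism. Set $\ell(u):=\tilde\ell(s(u))$. By the chain rule, equation (13) at $s(u)$ is equivalent to $\nabla\chi(u)^\top g=\nabla\ell(u)$, that is, to $g=\gamma(u,g_{\mathcal V})$.

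Now take any $\bar g\in\operatorname{ri}\partial_Pf(\bar x)$, with index $\alpha=\alpha(\bar g)$. Then $\bar g=\gamma(0,\bar g_{\mathcal V})$. By (14) and continuity, there is $\eta>0$ such that

$$\big(\gamma(u,y)+\sigma\chi(u)\big)_t\in Y\quad\text{for }|u|\le\eta,\ |y-\bar g_{\mathcal V}|\le\eta.$$

The set $D:=\{u:\ |u|\le\eta,\ s(u)\in A^\circ_{c,\alpha}\}$ contains $0$ and has density one there. For $u\in D$ we have $\chi(u)\in E_\alpha$ and $f(\chi(u))=\ell(u)$.

If also $|y-\bar g_{\mathcal V}|\le\eta$, then (11) gives $g\in\partial_\sigma f(\chi(u))$ with the same $t$-component as $\gamma(u,y)$. Both vectors solve (13) at $s(u)$, and that equation determines $g_s$ from $g_t$. Hence $g=\gamma(u,y)$, which proves (9). $\square$

Step 1 adapts the device by which Zajíček [22] covers singular sets of convex functions with delta-convex surfaces. Covering by $C^2$ manifolds is due to Alberti [1] for convex functions, and to Menne and Santilli [14] for closed sets. Theorem 3.3 adds the uniform subgradient property (9), on one manifold and for all relative interior subgradients. The rest of the paper depends on that property.

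### 3.3. Tracks give $\mathcal U$-Hessians for all relative interior subgradients

We first extend the information in (9) from $D$ to a full neighborhood.

**Lemma 3.4.** *Suppose that $(\nu,\ell)$ is an almost fast track at $\bar x$ and that $\bar g\in\operatorname{ri}\partial_Pf(\bar x)$. Let $\sigma,\eta,D$ be as in (9), and put $d(u):=\operatorname{dist}(u,D)=o(|u|)$. Then there are $\delta,\kappa>0$ such that, for $|u|,|v|\le\delta$,*

$$f(\bar x+u\oplus v)\ge\ell(u)+\langle\bar g_{\mathcal V},v-\nu(u)\rangle+\frac\eta2|v-\nu(u)|-\kappa\,d(u)^2.\tag{15}$$

**Proof.** Let $x=\bar x+u\oplus v$ and $e=v-\nu(u)$. Take $u'\in D$ with $|u'|\le2|u|$, and $y\in\mathcal V$ with $|y-\bar g_{\mathcal V}|\le\eta$. Then $x-\chi(u')=\chi(u)-\chi(u')+0\oplus e$. By (8) and Taylor's formula,

$$\begin{aligned}\langle\gamma(u',y),\chi(u)-\chi(u')\rangle&=\langle\nabla\ell(u'),u-u'\rangle+\langle y,\nu(u)-\nu(u')-\nabla\nu(u')(u-u')\rangle\\&=\ell(u)-\ell(u')+O(|u-u'|^2),\end{aligned}$$

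uniformly in $y$. Also, $|x-\chi(u')|^2\le2|e|^2+O(|u-u'|^2)$. So (9) at $u'$ gives

$$f(x)\ge\ell(u)+\langle y,e\rangle-\sigma|e|^2-\kappa|u-u'|^2.$$

Maximize over $y$ and $u'$. Since $0\in D$, the restriction $|u'|\le2|u|$ does not change the infimum $d(u)$ of $|u-u'|$. Finally, reduce $\delta$ so that $\sigma|e|\le\eta/2$. $\square$

**Theorem 3.5.** *Suppose that $f$ has an almost fast track $(\nu,\ell)$ at $\bar x$, as it does at $\mathcal H^k$-almost every point of $\Sigma_k$. Let $\bar g$ be any element of $\operatorname{ri}\partial_Pf(\bar x)$, let $\rho$ satisfy $\bar g\in\partial_\rho f(\bar x)$, and let $R>\rho$.*

(i) *The function $f$ is twice epi-differentiable at $\bar x$ for $\bar g$, and*

$$\mathrm d^2f(\bar x|\bar g)(w)=\begin{cases}\langle w,H(\bar g)w\rangle&\text{if }w\in\mathcal U,\\+\infty&\text{otherwise.}\end{cases}\tag{16}$$

(ii) *For all small $u$ in the set $D$ of (9), $W_R(u;\bar g_{\mathcal V})=\{\nu(u)\}$.*

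(iii) *If $f$ is prox-regular at $\bar x$ for $\bar g$, then $\Phi_R(\cdot;\bar g_{\mathcal V})$ has the Hessian $H(\bar g)$ at $0$. Moreover, $W_R(u;\bar g_{\mathcal V})$ is nonempty for all small $u$, and its elements are $\nu(u)+o(|u|^2)$.*

**Proof.** Normalize, so that $H:=H(\bar g)=\nabla^2\ell(0)$. Put

$$\theta(u,v):=f(u\oplus v)+\frac R2|v|^2,\qquad\hat\theta(u):=\ell(u)+\frac R2|\nu(u)|^2=\tfrac12\langle u,Hu\rangle+o(|u|^2).$$

For $|u|,|v|\le\delta$, Lemma 3.4 and $|v|^2\ge|\nu(u)|^2-2|\nu(u)||v-\nu(u)|$ give

$$\theta(u,v)-\hat\theta(u)\ge\Big(\frac\eta2-R|\nu(u)|\Big)|v-\nu(u)|-\kappa\,d(u)^2.$$

For $|v|>\delta$, (1) gives $\theta(u,v)\ge\frac{R-\rho}2\delta^2-\frac\rho2|u|^2$. Hence, for small $u$ and all $v\in\mathcal V$,

$$\theta(u,v)\ge\hat\theta(u)+\min\Big\{\frac\eta4|v-\nu(u)|,\ \frac{R-\rho}4\delta^2\Big\}-\kappa\,d(u)^2.\tag{17}$$

When $u\in D$ we have $d(u)=0$ and $\theta(u,\nu(u))=\hat\theta(u)$. This proves (ii).

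It also follows that $\Phi_R(u)\ge\frac12\langle u,Hu\rangle-o(|u|^2)$ for all small $u$, and that $\Phi_R=\hat\theta$ on $D$ near $0$. Given $w\in\mathcal U$ and $\tau_i\searrow0$, density provides $w_i\to w$ with $\tau_iw_i\in D$, and then $\Delta_{\tau_i}\Phi_R(w_i)\to\langle w,Hw\rangle$. So $\Phi_R$ is twice epi-differentiable with epi-derivative $\langle\cdot,H\cdot\rangle$, and Theorem 3.1(i) yields (i).

Under prox-regularity, Theorem 3.1(ii) shows that $\Phi_R$ has the Hessian $H$. Thus $\Phi_R$ is finite near $0$, and any minimizer $v$ satisfies $\theta(u,v)=\hat\theta(u)+o(|u|^2)$. By (17), $|v-\nu(u)|=o(|u|^2)$. $\square$

For prox-regular, $C^2$-partly smooth functions, formulas for the epi-derivative and the $\mathcal U$-Hessian along the active manifold are given in [8] and [13]. There the manifold is part of the hypotheses.

The closest result that we know without structural hypotheses is Santilli's [21, Theorem 1.3]. For a closed set and a second-order rectifiable subset, it identifies the curvature of the subset with that obtained from the approximate differential of the nearest point projection. It does so for almost every pair of a point and a unit normal. In Theorem 3.5, no subgradient in the relative interior is excluded. This matters when a particular subgradient, such as $\bar g=0$, is prescribed.

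**Remark 3.6.** If $f$ is convex, then $\partial_\sigma f=\partial f$. The proof of Lemma 3.4 works with $\sigma=0$ and gives (15) for small $u$ and all $v\in\mathcal V$. Since $L_{\mathcal U}\le\Phi_R$ and convex functions are prox-regular, items (ii) and (iii) also hold for the $\mathcal U$-Lagrangian and its minimizers.

For finite weakly convex functions we obtain an expansion of $f$ itself. It is of second order in $\mathcal U$ and of first order in $\mathcal V$, and for $k=n$ it is Alexandrov's expansion.

**Corollary 3.7.** *Suppose that $f+\frac\rho2|\cdot|^2$ is finite and convex for some $\rho\ge0$. Then, at $\mathcal H^k$-almost every $\bar x\in\Sigma_k$, with $(\nu,\ell)$ an almost fast track at $\bar x$,*

$$f(\bar x+u\oplus v)=\ell(u)+\max_{g\in\partial f(\bar x)}\langle g_{\mathcal V},v-\nu(u)\rangle+o(|u|^2+|v|).\tag{18}$$

**Proof.** Here $f$ is prox-regular, and $\partial f=\partial_Pf=\partial_\rho f$ is nonempty valued, locally bounded and outer semicontinuous. Write $M(e):=\max_{g\in\partial f(\bar x)}\langle g_{\mathcal V},e\rangle$ for $e\in\mathcal V$.

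Given $\varepsilon>0$, choose finitely many $g^i\in\operatorname{ri}\partial f(\bar x)$ such that $\max_i\langle g^i_{\mathcal V},e\rangle\ge M(e)-\varepsilon|e|$ for all $e$. Applying (15) to each $g^i$, and using $|v-\nu(u)|=O(|u|^2+|v|)$, gives the lower estimate in (18).

For the upper estimate, fix $\bar g\in\operatorname{ri}\partial f(\bar x)$ and $R>\rho$, and take $v^*\in W_R(u;\bar g_{\mathcal V})$. Theorem 3.5(iii) gives
$$v^*=\nu(u)+o(|u|^2)\quad\text{and}\quad f(\bar x+u\oplus v^*)=\ell(u)+o(|u|^2).$$
For $g\in\partial f(\bar x+u\oplus v)$, (1) gives

$$f(\bar x+u\oplus v)\le f(\bar x+u\oplus v^*)+\langle g_{\mathcal V},v-v^*\rangle+\frac\rho2|v-v^*|^2.$$

Since $\operatorname{dist}(g,\partial f(\bar x))\to0$, the last two terms add up to at most $M(v-v^*)+o(|v-v^*|)$. This equals $M(v-\nu(u))+o(|u|^2+|v|)$. $\square$

### 3.4. Most proximal points lie on the track

We now turn to the proximal mapping. Without prox-regularity it may be set valued arbitrarily close to the reference point.

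**Theorem 3.8.** *Suppose that $f$ has an almost fast track at $\bar x$, as it does at $\mathcal H^k$-almost every point of $\Sigma_k$. Let $\bar g\in\operatorname{ri}\partial_Pf(\bar x)$, let $\mu>\sigma$ with $\sigma$ as in (9), and put $\bar z:=\bar x+\bar g/\mu$. Then there is a $C^1$ map $\pi$ from a neighborhood of $\bar z$ into $\mathcal U$, with*

$$\pi(\bar z)=0,\qquad\nabla\pi(\bar z)\zeta=\mu\big(\mu I+H(\bar g)\big)^{-1}\zeta_{\mathcal U},$$

*for which the following hold.*

(i) *For all $z$ in a set $\Omega\subset\mathbb R^n$ that contains $\bar z$ and has density one at $\bar z$,*
$$p_\mu(z)=\{\chi(\pi(z))\}.$$

(ii) *For all $z$ near $\bar z$, the set $p_\mu(z)$ is nonempty, and its elements $\bar x+u\oplus v$ satisfy, uniformly,*
$$u=\pi(z)+o(|z-\bar z|),\qquad v=\nu(u)+o(|z-\bar z|^2).$$

**Proof.** Normalize, so that $\bar z=0$, and write $H=H(\bar g)$. Since $0\in\partial_\sigma f(0)$ and $\mu>\sigma$, the proximal objective is coercive, and $p_\mu(z)\ne\emptyset$. For the same reason, (16) shows that $\mu I+H$ is positive definite.

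Consider the $C^1$ map
$$\Psi(u,y):=\chi(u)+\gamma(u,y)/\mu .$$
It vanishes at $(0,0)$, where its derivative is $(u,y)\mapsto(u+Hu/\mu)\oplus(y/\mu)$. So $\Psi$ has a local $C^1$ inverse $z\mapsto(\pi(z),y(z))$, and $\nabla\pi(0)$ is as stated.

Let $\Omega$ be the set of small $z$ with $\pi(z)\in D$ and $|y(z)|\le\eta$. It has density one at $0$, because $D\times\mathcal V$ has. For $z'\in\Omega$ and $p':=\chi(\pi(z'))$, (9) gives $\mu(z'-p')\in\partial_\sigma f(p')$. Equivalently,

$$f(x)+\frac\mu2|x-z'|^2\ge f(p')+\frac\mu2|p'-z'|^2+\frac{\mu-\sigma}2|x-p'|^2\quad\text{for all }x.\tag{19}$$

This proves (i).

Now let $z\neq0$ be small and $p=u\oplus v\in p_\mu(z)$. Choose $z'\in\Omega$ with $|z'-z|=o(|z|)$. Add (19), written at $x=p$, to the inequality
$$f(p')+\frac\mu2|p'-z|^2\ge f(p)+\frac\mu2|p-z|^2.$$
The result is

$$\frac{\mu-\sigma}2|p-p'|^2\le\mu\langle p-p',z-z'\rangle.$$

Therefore $p=\chi(\pi(z))+o(|z|)$. This proves the estimate for $u$ and shows that $p=O(|z|)$.

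For the estimate of $v$, put $\psi:=\ell+\frac\mu2|\chi-z|^2$ and choose $u'\in D$ with $|u'-u|=o(|z|)$. Lemma 3.4 and the minimality of $p$ give

$$\psi(u)+\Big(\frac\eta2-\mu|\chi(u)-z|\Big)|v-\nu(u)|-\kappa\,d(u)^2\le f(p)+\frac\mu2|p-z|^2\le\psi(u').$$

On the segment from $u$ to $u'$ we have $\nabla\psi=O(|z|)$, so $\psi(u')-\psi(u)=o(|z|^2)$. Since $d(u)=o(|z|)$ and $|\chi(u)-z|=O(|z|)$, we conclude that $|v-\nu(u)|=o(|z|^2)$. $\square$

For convex $f$, every $\mu>0$ is allowed. When $D$ is a neighborhood of $0$, so is $\Omega$ of $\bar z$, and (i) is the identification property familiar from [15], [16] and [5].

Theorem 3.8 does not contain [16, Theorem 3.5], which also applies to nonsmooth tracks at a given point. Its gain is that, almost everywhere on each stratum, no track has to be assumed.

### 3.5. The restrictions are needed

In the remarks below, $K\subset\mathbb R$ is a compact, nowhere dense set of positive measure.

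**Remark 3.9 (the null set).** Let $N\subset\mathbb R$ be a null set. Choose open sets $O_j\supset N$ of measure at most $2^{-j}$, and let $\varphi$ be a second primitive of $\sum_j\mathbf 1_{O_j}$. Then $\varphi$ is convex and $C^1$, and its second-order difference quotients in nonzero directions tend to $+\infty$ at each point of $N$.

For $f(s,t)=\varphi(s_1)+|t|$ on $\mathbb R^k\times\mathbb R^{n-k}$, the stratum $\Sigma_k$ is $\mathbb R^k\times\{0\}$. Where $s_1\in N$, the second subderivative is infinite in the first coordinate direction, which belongs to $\mathcal U$. So the exceptional set in Theorem 3.3 can have Hausdorff dimension $k$, even for convex $f$.

**Remark 3.10 (density one).** Consider the convex function on $\mathbb R^2$

$$f(s,t)=\max\Big\{\frac{s^2}2,\ |t|+\max_{r\in K}\Big(rs-\frac{r^2}2\Big)\Big\}=\frac{s^2}2+\max\Big\{0,\ |t|-\frac{\operatorname{dist}(s,K)^2}2\Big\}.$$

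At $\bar x=(\bar s,0)$ with $\bar s\in K$, we have $\partial f(\bar x)=\{\bar s\}\times[-1,1]$. Take $\bar g=(\bar s,0)$. The open set where $|t|<\operatorname{dist}(s,K)^2/2$ accumulates at $\bar x$, and each of its points $x=(s,t)$ is the proximal point of $x+(s,0)/\mu$.

Hence $p_\mu$ maps every neighborhood of $\bar z$ onto a set with interior points, which lies in no graph over $\mathcal U$. This happens on a subset of $\Sigma_1$ of positive measure. Thus $\Omega$ in Theorem 3.8 cannot be required to be a neighborhood.

**Remark 3.11 (prox-regularity).** Let $f(s,t)=|t|$ for $s\in K$, and $f(s,t)=+\infty$ otherwise. If $K$ has density one at $\bar s$, then $\partial_Pf(\bar s,0)=\{0\}\times[-1,1]$, so $(\bar s,0)\in\Sigma_1$. But $\Phi_R$ takes the value $+\infty$ arbitrarily near $0$. Thus prox-regularity cannot simply be dropped from Theorem 3.5(iii), or from the converse in Theorem 3.1(ii).

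**Remark 3.12 (the relative interior).** Let $b(r)=\sum_{j\ge0}2^{-j}\cos(4^j\pi r)$. This function is Hölder continuous with exponent $1/2$. By Hardy's theorem [9], the estimate $b(s+\tau)-b(s)=o(|\tau|^{1/2})$ holds at no point $s$. Define the finite convex function

$$f(s,t)=|t|+\sup_r\Big\{rs-\frac{r^2}2+b(r)t\Big\}=\frac{s^2}2+|t|+\sup_r\Big\{b(r)t-\frac{(r-s)^2}2\Big\}.$$

The Hölder bound gives a constant $C$ such that

$$0\le f(s,t)-\frac{s^2}2-|t|-b(s)t\le C|t|^{4/3}.\tag{20}$$

Hence $\partial f(s,0)=\{s\}\times[b(s)-1,b(s)+1]$. At every $\bar x=(\bar s,0)$, the pair $\nu=0$, $\ell(u)=(\bar s+u)^2/2$ is an almost fast track, with $H\equiv1$.

Choose $c>0$, a sign $\epsilon\in\{-1,1\}$ and numbers $\tau_i\to0$ of constant sign such that
$$\epsilon\big(b(\bar s+\tau_i)-b(\bar s)\big)\ge c|\tau_i|^{1/2}.$$
Let $g=(\bar s,b(\bar s)-\epsilon)$, a relative boundary subgradient, and let $t_i=-\epsilon\beta|\tau_i|^{3/2}$ with $\beta>0$. By (20),

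$$f(\bar s+\tau_i,t_i)-f(\bar x)-\langle g,(\tau_i,t_i)\rangle\le\Big(\frac12-c\beta+C\beta^{4/3}\Big)\tau_i^2.$$

Since $t_i/\tau_i\to0$, taking $\beta$ small gives $\mathrm d^2f(\bar x|g)(w)<1$ for one of the directions $w=(\pm1,0)\in\mathcal U$. So, at every point of this line, formula (16) fails on $\mathcal U$ for some relative boundary subgradient.
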